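# Risk-Averse Control of Focusing Polynomial Elliptic PDEs with a Random Reaction Coefficient: Optimal Integrability on Boxes and Admissible Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semilinear elliptic Neumann problems with random inputs whose nonlinearity is a polynomial of odd degree $p$ with the focusing sign. We assume that the data are sufficiently smooth, that the reaction coefficient is random in a nondegenerate way, and that the domain is a box or a ring on which an associated nonlinear potential has no critical points. The last condition is automatic in two dimensions. For spatially constant leading coefficients, it holds on boxes and strictly star-shaped rings in every dimension. With no upper bound on $p$ and no smallness assumption, we construct a measurable, integrable and completely continuous control-to-state map on any ball of controls. The state has $q$ moments in the maximum norm if the source has $q/p$ moments and the other lower-order coefficients have the corresponding ones. The exponent $q/p$ is optimal. We deduce the existence of risk-averse optimal controls for bounded control sets and suitably coercive costs.

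**Mathematics Subject Classification.** 49J20, 49J55, 35J61, 35R60, 90C15.

**Keywords and phrases:** Risk-Averse Optimization, Nonmonotone Semilinear PDEs, Measurable Selections, Modulated Waves, Wegner Estimate

## Introduction

A control that is chosen before the inputs of a model are known must produce a state in almost every scenario. To assign a risk to that control, one also needs the state to be measurable and the cost to be integrable. We consider these questions for the problem

$$\min_{z\in Z_{\rm ad},\,u}\ \mathcal R[J(u)]+\wp(z), \tag{1}$$

where $\mathcal R$ is a risk measure, $J$ is the state cost, $\wp$ is the control cost, and the random field $u$ almost surely solves

$$-\nabla\cdot(\kappa\nabla u)+cu+\sum_{j=2}^{p-1}a_ju^j-au^p=Bz+b\quad\text{in }D,\qquad \partial_\nu u=0\quad\text{on }\partial D. \tag{2}$$

Here $D\subset\mathbb R^d$, the control $z$ is deterministic, and all other inputs may be random.

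Kouri and Surowiec [12] developed the theory for monotone nonlinearities. They proved measurability, integrability and complete continuity of the control-to-state map, and derived optimality conditions. Later work treats stochastic gradient methods [9], sampling [18] and variational inequalities [2]. The conclusion of [12] leaves measurability and integrability open in the absence of monotonicity, and singles out polynomial nonlinearities.

Polynomials whose leading coefficient has a strict sign fall into three classes, two of which are elementary (Section 4.3). If $p$ is odd and $a<0$, large constants are barriers. If $p$ is even, (2) can be unsolvable with positive probability for every control. The remaining class is the *focusing* one, with $p$ odd and $a>0$. It has neither constant barriers for general data nor an energy that is bounded below.

In this class the existence of a single solution is already difficult. For the Dirichlet problem $-\Delta u=|u|^{p-1}u+f$, the methods of Bahri–Berestycki [6], Struwe [19] and Bahri–Lions [7] reach arbitrary $f$ when $p<d/(d-2)$. This excludes the cubic in three dimensions. Bahri [5] treated all subcritical $p$ for a residual set of $f$, but a residual set can have probability zero. A recent preprint [14] announces multiplicity without oddness in the subcritical Ambrosetti–Rabinowitz setting. For supercritical pure powers, nodal solutions are known on almost annular domains [3].

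The deterministic theory of control with multiple states [8, 15] starts from one feasible pair. The recent work of Vexler [20] also assumes feasibility, together with a lower bound on the derivative of the nonlinearity that fails here. Without uncertainty, one can often obtain a feasible pair by choosing $u$ and reading off $z$. This is impossible when one control must serve all scenarios.

Our main result, Theorem 2.1, settles the question of [12] for focusing polynomials of every odd degree and in every dimension $d\ge2$, under three restrictions:

- The data are sufficiently smooth.
- The domain is a box or a ring, and $(\kappa,a)$ ranges over a compact set of admissible pairs (Definition 1.1).
- The coefficient $c$ is sufficiently random. On a box with spatially constant $\kappa$ and $a$, one independent additive scalar with a bounded density suffices.

We obtain a completely continuous selection of solutions whose integrability is the same as that given by barriers in the defocusing case, and is optimal. To our knowledge, even almost sure solvability was not known in this generality.

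The solutions are modulated periodic waves of high frequency, in the sense of Whitham [22] and Luke [16]. We follow the strategy of Malchiodi and Montenegro [17], who combine approximations of high order with the avoidance of resonant parameters. The central step is to show that every small eigenvalue of the linearization moves in the same direction, at a definite speed, when $c$ varies suitably. This is not evident, since the wave itself changes with $c$. It yields an estimate of Wegner type [21], and that estimate yields the moments.

Section 1 fixes notation and studies the wave profile. Section 2 constructs the control-to-state map, and Section 3 treats (1). Section 4 verifies the assumptions in examples.

## 1. Notation, Definitions and Background

Throughout, $(\Omega,\mathcal F,\mathbb P)$ is a complete probability space, $Z$ is a reflexive Banach space, and $d\ge2$. Except in Section 4.3, $p\ge3$ is an odd integer and $a>0$. We use standard linear elliptic estimates without further comment.

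### 1.1. Domains and Phases

A *ring* is a bounded $C^\infty$ domain $D$ with exactly two boundary components $\Gamma_0$ and $\Gamma_1$. In this case we set $M=\overline D$. For a *box* $D=\prod_i(0,l_i)$, we set

$$M=[0,l_1]\times\prod_{i\ge2}\mathbb R/2l_i\mathbb Z,\qquad \Gamma_0=\{x_1=0\},\quad\Gamma_1=\{x_1=l_1\}.$$

We identify functions on a box with their even periodic extensions in $x_2,\dots,x_d$. Smoothness always refers to these extensions, and all constructions below preserve evenness. In both cases $M$ is a smooth compact manifold with boundary $\Gamma_0\cup\Gamma_1$.

Unlabelled integrals are over $M$, and $\|\cdot\|$ is the norm of $L^2(M)$. A *solution* of (2) is a weak solution in $H^1(D)\cap C(\overline D)$. Under our assumptions it belongs to $C^2(M)$.

**Definition 1.1.** Let $m=4/(p-1)$. A pair of positive functions $\kappa,a\in C^\infty(M)$ is *admissible* if the problem

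$$\nabla\cdot(\mu|\nabla\phi|^m\nabla\phi)=0,\qquad \phi|_{\Gamma_0}=0,\quad\phi|_{\Gamma_1}=1,\qquad \mu:=\kappa(\kappa/a)^{m/2}, \tag{3}$$

has a solution $\phi\in C^\infty(M)$ with $\nabla\phi\neq0$ on $M$. This solution is unique by strict convexity. We call $\phi$ the *phase* and $\beta=\kappa|\nabla\phi|^2$ the *weight* of the pair.

### 1.2. The Periodic Profile

Let $U''+U^p=0$, $U(0)=1$, $U'(0)=0$. The function $U$ is even and has a minimal period $T$. It satisfies $U(\theta+T/2)=-U(\theta)$ and $U'^2+U''^2>0$. On $(0,T/4)$ we have $U>0>U'$. We write $\mathbb T=\mathbb R/T\mathbb Z$ and denote the mean over $\mathbb T$ by $\langle\cdot\rangle$.

Let $\mathcal L=-\partial_\theta^2-pU^{p-1}$. The solutions of $\mathcal Ly=0$ are spanned by $U'$ and the nonperiodic function $\theta U'+\frac2{p-1}U$. Since $U''(0)\ne0$, the Fredholm alternative shows that

$$(y,\rho)\mapsto(\mathcal Ly-\rho U',\,y'(0)) \tag{4}$$

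is an isomorphism from $C^7(\mathbb T)\times\mathbb R$ onto $C^5(\mathbb T)\times\mathbb R$. As $\langle UU'\rangle=0$, there is a unique periodic $P$ with $\mathcal LP=-U$ and $P'(0)=0$. The function

$$w:=1-p(p-1)U^{p-2}P$$

will govern the motion of eigenvalues. It changes sign, and the following lemma is our substitute for a sign.

**Lemma 1.1.** *There is a smooth $Y>0$ on $\mathbb T$ such that $G:=YU'^2$ and $F:=\frac12G'+YU'U''$ satisfy*

$$F(0)=0,\qquad F'+pU^{p-1}G+YU''^2=-\tfrac12w. \tag{5}$$

*Proof.* By uniqueness, $P$ is even. Hence $P'(T/2)=0$, and uniqueness also gives $P(\theta+T/2)=-P(\theta)$. In particular $P(T/4)=0$.

Differentiation shows that $U'P'+U^pP=E+U^2/2$ for a constant $E$. On $(0,T/4)$ it follows that

$$\Big(\frac{P'}{U^p}\Big)'=\frac{-pE-\frac{p-2}2U^2}{U^{p+1}}.$$

The numerator is strictly increasing, and $P'(0)=0$. So there is $\theta_1\in[0,T/4]$ with $P'<0$ on $(0,\theta_1)$ and $P'>0$ on $(\theta_1,T/4)$. On the second interval $P\le0$. Thus $\max\{P,0\}$ is nonincreasing, and $\min\{w,1\}$ is nondecreasing, on $[0,T/4]$.

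The function $I=U'P''-U''P'$ satisfies $I'=wU'^2$ and $I(0)=I(T/4)=0$. Since $w(T/4)=1$, the monotonicity just proved forces $w(0)<0$ and $I<0$ on $(0,T/4)$.

Define $G=P''(0)/U''(0)-P'/U'$. The zeros of $U'$ are simple and are zeros of $P'$. Hence $G$ is smooth, even and $T/2$-periodic. Moreover,

$$G'=-I/U'^2>0\ \text{ on }(0,T/4),\qquad G(\theta)=-w(0)\theta^2/6+O(\theta^4).$$

Therefore $Y=G/U'^2$ is smooth and positive, and $F(0)=0$. Finally, using $U'''=-pU^{p-1}U'$, the left side of the identity in (5) equals $(U'^2G')'/(2U'^2)=-w/2$. □

## 2. Analysis of the Control-to-State Mapping

### 2.1. Assumptions

Fix the desired moment $q\in[1,\infty)$, and set

$$K=d+\lceil q\rceil+4,\qquad N=2(K+d)+1,\qquad k=N+7.$$

We make no attempt to minimize the smoothness index $k$. With $a_1=c$ and $a_0=-(Bz+b)$, the data of (2) form a vector

$$\mathbf a=\mathbf a(z,\omega)=(\kappa,a,a_0,\dots,a_{p-1})\in\mathbb A:=C^k(M)^{p+2}.$$

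We give $\mathbb A$ the maximum of the component norms, and write $g(x,v)=av^p-\sum_{j<p}a_jv^j$. For $e\in C^k(M)$, the notation $\mathbf a+te$ means that $a_1$ is replaced by $a_1+te$.

**Assumption 2.1** (Regularity and Moments of the Inputs).

1. The pair $(\kappa,a)$ is a random element of a compact set $\mathcal K\subset C^\infty(M)^2$ of admissible pairs.
2. The fields $a_1,\dots,a_{p-1},b$ are measurable into $C^k(M)$. The map $B:\Omega\to\mathcal L(Z,C^k(M))$ is strongly measurable in the operator norm, and each $B(\omega)$ is compact.
3. The random variable
$$\Lambda:=1+\sum_{j=1}^{p-1}\|a_j\|_{C^k}^{1/(p-j)}+\big(\|b\|_{C^k}+\|B\|_{\mathcal L(Z,C^k)}\big)^{1/p}$$
belongs to $L^q(\Omega)$.

We call $e\in C^k(M)$ *diffuse* if there is a constant $C_e$ such that, for all $z\in Z$ and all Borel sets $\mathcal B\subset\mathbb A$,

$$\mathbb P(\mathbf a(z,\cdot)\in\mathcal B)\le C_e\sup_{\mathbf a\in\mathbb A}\big|\{t\in\mathbb R:\mathbf a+te\in\mathcal B\}\big|. \tag{6}$$

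By Fubini's theorem, this holds if $c=c_0+\xi e$, where $\xi$ has a bounded density and is independent of the collection formed by $c_0$ and the other inputs.

**Assumption 2.2** (Randomness of the Reaction Coefficient). The weight of each pair in $\mathcal K$ is a limit in $C^k(M)$ of diffuse functions.

Define $h_n=1/(nT)$ and $\lambda_n=h_n^{-2/(p-1)}$. The substitution $u=\lambda_nv$ turns (2) into

$$-h^2\nabla\cdot(\kappa\nabla v)=g(x,v),\qquad\partial_\nu v=0, \tag{7}$$

with $h=h_n$ and with the rescaled data

$$\mathbf a^{[n]}=(\kappa,a,\lambda_n^{-p}a_0,\dots,\lambda_n^{-1}a_{p-1}).$$

Sections 2.2 and 2.3 study (7) deterministically. There we fix an admissible pair $(\kappa_*,a_*)$ with phase $\phi_*$ and weight $\beta_*$. We take $\mathbf a$ near $\mathbf a_*=(\kappa_*,a_*,0,\dots,0)$, and set $A=(\beta_*/a_*)^{1/(p-1)}$.

### 2.2. Approximate Solutions

Given a phase function $\phi$ and a function $V$ on $M\times\mathbb T$, write

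$$[V](x)=V(x,\phi(x)/h),\qquad\nabla_h=\nabla\phi\,\partial_\theta+h\nabla_x,$$

so that $h\nabla[V]=[\nabla_hV]$. Define

$$\mathcal E_h=-\nabla_h\cdot(\kappa\nabla_hV)-g(x,V),\qquad \mathcal P_h=\kappa\langle V_\theta\nabla_hV\rangle,\qquad \mathcal G_h=\nabla\phi_*\cdot\nabla_hV|_{\theta=0}.$$

The residual of $[V]$ in the differential equation (7) is $[\mathcal E_h]$. If $h=h_n$ and $\phi=\phi_*$ on $\partial M$, then $\phi/h\in T\mathbb Z$ there. Consequently

$$h\nabla\phi_*\cdot\nabla[V]=\mathcal G_h\quad\text{on }\partial M. \tag{8}$$

Note that $\nabla\phi_*$ is normal to $\partial M$. Since $\theta$-derivatives have mean zero, the product rule also gives

$$\langle V_\theta\mathcal E_h\rangle=-h\nabla\cdot\mathcal P_h\quad\text{for all }(V,\phi). \tag{9}$$

We will use the vector field and the elliptic operator

$$W_*=\frac{2AU\nabla\phi_*}{(p-1)|\nabla\phi_*|^2},\qquad \mathcal A\chi=-\langle U'^2\rangle\,\nabla\cdot\Big(\kappa_*A^2\Big(\nabla\chi+m\frac{\nabla\phi_*\cdot\nabla\chi}{|\nabla\phi_*|^2}\nabla\phi_*\Big)\Big).$$

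Using $\mathcal LU=(p-1)U''$, one checks that at $\mathbf a_*$ and $(V,\phi)=(AU,\phi_*)$,

$$\text{the derivative of }(\mathcal E_0,\nabla\cdot\mathcal P_0,\mathcal G_0)\text{ in the direction }(W_*\cdot\nabla\chi,\chi)\text{ is }(0,-\mathcal A\chi,0). \tag{10}$$

**Lemma 2.1.** *Near $(\mathbf a_*,0)$ there is a smooth map $(\mathbf a,h)\mapsto(V,\phi)\in C^6(M\times\mathbb T)\times C^6(M)$, with $\phi=\phi_*$ on $\partial M$, that has the following properties.*

1. *$\|\mathcal E_h\|_{C^3}+\|\mathcal G_h\|_{C^3}\le C|h|^{N+1}$.*
2. *Its value at $(\mathbf a_*,0)$ is $(AU,\phi_*)$. Its derivative there along $\tau\mapsto\mathbf a_*+\tau\beta_*$ is $(AP,0)$.*
3. *Let $(V_0,\phi_0)$ be its value at $(\mathbf a,0)$. There is a $C^6$ vector field $W(x,\theta)$, continuous in $\mathbf a$ and equal to $W_*$ at $\mathbf a_*$, such that the derivatives of $\mathcal E_0$ and $\mathcal G_0$ at $(V_0,\phi_0)$ vanish in every direction $(W\cdot\nabla\chi,\chi)$.*

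*Proof.* For noninteger $s>1$, define

$$X^s=C^s(M;C^7(\mathbb T))\times\{\chi\in C^{s+1}:\chi|_{\partial M}=0\}\times C^s,\qquad Y^s=C^s(M;C^5(\mathbb T))\times C^{s-1}\times C^s.$$

For $y=(V,\phi-\phi_*,\rho)$ consider

$$\mathcal H_h(y)=(\mathcal E_h-\rho U',\ \nabla\cdot\mathcal P_h,\ \mathcal G_h)=\mathcal H^0(y)+h\mathcal H^1(y)+h^2\mathcal H^2(y).$$

For $3<s<k$, each $\mathcal H^i$ is a continuous polynomial map from $X^s\times\mathbb A$ into $Y^{s-i}$. By (3) and the choice of $A$, the map $\mathcal H^0$ vanishes at $y_*=(AU,0,0)$ and $\mathbf a_*$.

By (10), its derivative there in the direction $(W_*\cdot\nabla\chi+\eta,\chi,\rho)$ is

$$\Big(\beta_*\mathcal L\eta-\rho U',\ \ -\mathcal A\chi+\nabla\cdot\big(2\kappa_*A\langle U'\eta_\theta\rangle\nabla\phi_*\big),\ \ |\nabla\phi_*|^2\eta_\theta(\cdot,0)\Big). \tag{11}$$

The first and third components determine $(\eta,\rho)$ by (4). The second then determines $\chi$ through a Dirichlet problem. Thus the derivative is an isomorphism $X^s\to Y^s$.

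Take $s=k-\frac12$. The implicit function theorem gives a smooth map $y_0(\mathbf a)\in X^s$ with $\mathcal H^0(y_0)=0$. For $\mathbf a$ near $\mathbf a_*$, the derivative $\partial_y\mathcal H^0(y_0)$ is invertible from $X^{s-j}$ onto $Y^{s-j}$ for $0\le j\le N$.

For $1\le j\le N$, the coefficient of $h^j$ in $\mathcal H_h(\sum_{i\le N}h^iy_i)$ is $\partial_y\mathcal H^0(y_0)y_j$ plus terms in $y_0,\dots,y_{j-1}$. The terms from $\mathcal H^2$ involve only $y_0,\dots,y_{j-2}$. Inductively, all these terms lie in $Y^{s-j}$, and we cancel them by choosing $y_j\in X^{s-j}$, smoothly in $\mathbf a$. The sum $y$ lies in $X^{13/2}$ and satisfies $\mathcal H_h(y)=O(h^{N+1})$ in $Y^{9/2}$. By (9), $\rho\langle U'V_\theta\rangle=O(h^{N+1})$ in $C^3$. Since $\langle U'V_\theta\rangle$ is close to $A\langle U'^2\rangle>0$, assertion 1 follows.

The derivative in assertion 2 is found by equating (11) to $(-\beta_*AU,0,0)$. The solution is $\eta=AP$, $\chi=0$, $\rho=0$, because (3) says that $\nabla\cdot(\kappa_*A^2\nabla\phi_*)=0$.

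For assertion 3, a perturbation of (4) lets us solve, componentwise,

$$-\kappa|\nabla\phi_0|^2W_{\theta\theta}-g_v(x,V_0)W-\tilde\rho U'=2\kappa V_{0,\theta\theta}\nabla\phi_0,\qquad W_\theta(\cdot,0)=0.$$

Assertion 1 at $h=0$ shows that $V_{0,\theta}$ is annihilated by the differential operator on the left, and that $V_{0,\theta}(\cdot,0)=0$. Multiplying by $V_{0,\theta}$ and averaging gives $\tilde\rho=0$. The displayed equations then give the assertion. □

### 2.3. The Spectrum of the Linearization

Let $h=h_n$, and take $(V,\phi)$ from Lemma 2.1. Set

$$Q=g_v(x,V),\qquad\mathcal Q=[Q],\qquad L=-h^2\nabla\cdot(\kappa\nabla\,\cdot\,)-\mathcal Q.$$

Eigenvalues of $L$ refer to the Neumann condition. A dot denotes the derivative along $\tau\mapsto\mathbf a+\tau e$ at $\tau=0$.

**Proposition 2.1.** *There are $\delta,\gamma>0$ and $n_0$ with the following property. Suppose that $\|\mathbf a-\mathbf a_*\|_{\mathbb A}<\delta$, $\|e-\beta_*\|_{C^k}<\delta$ and $n\ge n_0$. Then every eigenpair $L\psi=\sigma\psi$ with $|\sigma|\le h^3$ and $\|\psi\|=1$ satisfies*

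$$\int\dot{\mathcal Q}\,\psi^2\ge\gamma.$$

*Proof.* Otherwise there is a sequence of such eigenpairs with $\mathbf a\to\mathbf a_*$, $e\to\beta_*$, $h\to0$ and $\limsup\int\dot{\mathcal Q}\psi^2\le0$. We suppress the sequence index. When regarded as functions on $M$, the functions $U,w,Y,G,F$ and their derivatives are evaluated at $\phi/h$.

Put $\beta=\kappa|\nabla\phi|^2$. By Lemma 2.1,

$$\beta\to\beta_*,\qquad Q\to p\beta_*U^{p-1},\qquad\dot Q\to-\beta_*w,\qquad\dot\phi\to0\qquad\text{in }C^1(M\times\mathbb T).$$

Since $|\mathcal Q|+h|\nabla\mathcal Q|\le C$, elliptic estimates give

$$h^j\|\psi\|_{H^j}\le C\qquad(j\le3). \tag{12}$$

If $\Phi$ is smooth on $\mathbb T$ with $\Phi(0)=0$, and $f\in H^1(M)$, integration by parts produces no boundary term and gives

$$\int\beta\Phi'f^2=-2\int\kappa\Phi f\,\nabla\phi\cdot h\nabla f-h\int\nabla\cdot(\kappa\nabla\phi)\,\Phi f^2. \tag{13}$$

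*Step 1: the motion of the phase is negligible.* The vector field $X=\dot\phi\nabla\phi/|\nabla\phi|^2$ vanishes on $\partial M$ and tends to zero in $C^1$. We have

$$\dot{\mathcal Q}=[\dot Q]+h^{-1}\dot\phi\,[Q_\theta]=[\dot Q-X\cdot\nabla_xQ]+X\cdot\nabla\mathcal Q.$$

Testing the eigenvalue equation with $2X\cdot\nabla\psi$ gives Rellich's identity

$$\int(X\cdot\nabla\mathcal Q)\psi^2=h^2\int\Big(\nabla\cdot(\kappa X)|\nabla\psi|^2-2\kappa\sum_{i,j}\partial_iX_j\,\partial_i\psi\,\partial_j\psi\Big)-\int(\mathcal Q+\sigma)(\nabla\cdot X)\psi^2.$$

The right side tends to zero by (12). Hence $\int\dot{\mathcal Q}\psi^2=-\int\beta w\psi^2+o(1)$.

*Step 2: the main term is a square.* Let $\Sigma=U'h\nabla\psi-U''\psi\nabla\phi$. Testing the eigenvalue equation with $G\psi$ gives

$$\int\kappa Gh^2|\nabla\psi|^2=\int p\beta U^{p-1}G\psi^2-\int\kappa G'\psi\,\nabla\phi\cdot h\nabla\psi+o(1).$$

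Expand $|\Sigma|^2$, insert this identity, and apply (13) and (5). The result is

$$\begin{aligned}\int\kappa Y|\Sigma|^2&=\int\beta\big(pU^{p-1}G+YU''^2\big)\psi^2-2\int\kappa F\psi\,\nabla\phi\cdot h\nabla\psi+o(1)\\&=-\frac12\int\beta w\psi^2+o(1).\end{aligned}$$

Since $Y>0$, Step 1 and our hypothesis imply $\|\Sigma\|\to0$.

*Step 3: $\psi$ is a slow modulation of $U'$.* Define

$$\zeta=\frac{U'\psi+U''\,h\nabla\phi\cdot\nabla\psi/|\nabla\phi|^2}{U'^2+U''^2},\qquad r=\psi-U'\zeta=-\frac{U''}{U'^2+U''^2}\,\frac{\nabla\phi\cdot\Sigma}{|\nabla\phi|^2}.$$

By (12), $h^j(\|\zeta\|_{H^j}+\|r\|_{H^j})\le C$ for $j\le2$. As $\|r\|\to0$, interpolation gives $h\|\nabla r\|\to0$. The identity

$$\Sigma=U'^2h\nabla\zeta+U'h\nabla r-U''r\nabla\phi$$

now shows that $\|U'^2h\nabla\zeta\|\to0$.

Taking $\Phi=U'U''$ in (13) and using $U'^2+U''^2>0$, we find

$$\|f\|^2\le C\|U'f\|\,(\|f\|+h\|\nabla f\|).$$

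Apply this first to $f=U'h\partial_i\zeta$ and then to $f=h\partial_i\zeta$. We conclude that

$$\|\psi-U'\zeta\|\to0,\qquad h\|\zeta\|_{H^1}\to0,\qquad C^{-1}\le\|\zeta\|\le C. \tag{14}$$

*Step 4: slow modulations cannot have such small eigenvalues.* Solve $\mathcal A\chi=\zeta$ with $\chi=0$ on $\partial M$. By (14),

$$\|\chi\|_{H^2}\le C,\qquad h\|\chi\|_{H^3}\to0. \tag{15}$$

Let $\eta=W\cdot\nabla\chi$ and $\Psi=[\chi V_\theta+h\eta]$. Then $\Psi\in H^2$ and $\|\Psi\|\le C$. Denote by $\mathcal E',\mathcal P',\mathcal G'$ the derivatives of $\mathcal E_h,\mathcal P_h,\mathcal G_h$ at $(V,\phi)$ in the direction $(\eta,\chi)$. Differentiating the formula for the residual, together with (8) and (9), gives

$$\begin{gathered}L\Psi=[\chi\,\partial_\theta\mathcal E_h+h\mathcal E'],\qquad \nabla\phi_*\cdot\nabla\Psi=\mathcal G'\ \text{ on }\partial M,\\ \langle V_\theta\mathcal E'\rangle+\langle\eta_\theta\mathcal E_h\rangle=-h\nabla\cdot\mathcal P'.\end{gathered} \tag{16}$$

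These identities hold for smooth $\chi$ vanishing on $\partial M$, and extend to our $\chi$ by density in $H^3$.

We have $(V,\phi)-(V_0,\phi_0)=O(h)$ in $C^6$. Lemma 2.1(3) therefore gives $|\mathcal G'|\le Ch(|\nabla\chi|+|\nabla^2\chi|)$ and $\mathcal E'=hR$, where

$$R=\sum_{1\le|\alpha|\le2}R_\alpha(x,\theta)\,\partial^\alpha\chi+h\sum_{|\alpha|=3}R_\alpha(x,\theta)\,\partial^\alpha\chi,\qquad\|R_\alpha\|_{C^1}\le C.$$

By Green's formula,

$$h^{-2}\int\psi L\Psi=h^{-2}\sigma\int\psi\Psi-\int_{\partial M}\kappa\psi\,\partial_\nu\Psi.$$

The trace inequality $\|f\|_{L^2(\partial M)}^2\le C\|f\|\|f\|_{H^1}$ bounds the boundary term by

$$C\big(h\|\psi\|_{H^1}\big)^{1/2}\big(h\|\chi\|_{H^2}\|\chi\|_{H^3}\big)^{1/2}\to0.$$

Since $|\sigma|\le h^3$, it follows from (16) and Lemma 2.1(1) that

$$\int\psi\,[R]\to0. \tag{17}$$

We now compute this integral by averaging. For $\Theta\in C^1(M\times\mathbb T)$,

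$$\Big|\int([\Theta]-\langle\Theta\rangle)f\Big|\le Ch\|\Theta\|_{C^1}\|f\|_{W^{1,1}}.$$

Indeed, let $\tilde\Theta$ be the $\theta$-primitive of $\Theta-\langle\Theta\rangle$ that vanishes at $\theta=0$. Then

$$[\Theta]-\langle\Theta\rangle=h|\nabla\phi|^{-2}\nabla\phi\cdot(\nabla[\tilde\Theta]-[\nabla_x\tilde\Theta]),$$

and one integrates by parts and uses the $W^{1,1}$ trace theorem.

Take $\Theta=U'R_\alpha$ and $f=\zeta\partial^\alpha\chi$ with $|\alpha|\le2$. By (14) and (15), $h\|f\|_{W^{1,1}}\to0$. The third-order part of $R$ tends to zero in $L^2$. Hence

$$\int\psi\,[R]=\int\zeta\,[U'R]+o(1)=\int\zeta\langle U'R\rangle+o(1).$$

The last identity in (16), with (10) and (15), gives $\langle V_\theta R\rangle=\mathcal A\chi+o(1)=\zeta+o(1)$ in $L^2$. Since $V_\theta\to AU'$ uniformly,

$$\int\psi\,[R]=\int\zeta^2/A+o(1).$$

This contradicts (14) and (17). □

Let $\mathcal O$ be the open ball of radius $\delta$ about $\mathbf a_*$. Shrinking $\delta$ and increasing $n_0$, we may assume that $V$ is uniformly bounded and $\kappa$ is uniformly positive there. Let $\Delta_n(\mathbf a)$ be the distance from $0$ to the spectrum of $L$. It is continuous on $\mathcal O$.

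**Proposition 2.2.** *Let $\|e-\beta_*\|_{C^k}<\delta$, $n\ge n_0$ and $0<s<h^3$. For every $\mathbf a\in\mathbb A$,*

$$\big|\{\tau:\mathbf a+\tau e\in\mathcal O,\ \Delta_n(\mathbf a+\tau e)\le s\}\big|\le Ch^{-d}s.$$

*The subset on which $\Delta_n=s$ has measure zero.*

*Proof.* The set of $\tau$ with $\mathbf a+\tau e\in\mathcal O$ is an interval. On it the ordered eigenvalues $\sigma_j(\tau)$ are locally Lipschitz. Let $\tau$ be a point of differentiability of $\sigma_j$. Along a sequence $\tau'\to\tau$, normalized eigenfunctions $\psi_{\tau'}$ converge in $L^2$ to a normalized eigenfunction $\psi$ for $\sigma_j(\tau)$. Self-adjointness gives

$$(\sigma_j(\tau')-\sigma_j(\tau))\int\psi_{\tau'}\psi=-\int(\mathcal Q_{\tau'}-\mathcal Q_\tau)\psi_{\tau'}\psi.$$

By Proposition 2.1, $\sigma_j'\le-\gamma$ almost everywhere on $\{|\sigma_j|\le h^3\}$.

The sets $\{\sigma_j=\pm s\}$ are therefore null, because a Lipschitz function has derivative zero almost everywhere on a level set. The truncation of $\sigma_j$ to $[-s,s]$ is nonincreasing and has derivative at most $-\gamma$ almost everywhere on $\{|\sigma_j|<s\}$. So this set has measure at most $2s/\gamma$. Finally, $\mathcal Q$ is uniformly bounded. By min–max and Weyl's bound, only the first $Ch^{-d}$ eigenvalues can enter $[-s,s]$. □

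**Proposition 2.3.** *Let $\mathcal O_n=\{\mathbf a\in\mathcal O:\Delta_n(\mathbf a)>h_n^K\}$. After increasing $n_0$, there are uniformly bounded $C^1$ maps $v_n:\mathcal O_n\to C(M)$, $n\ge n_0$, such that $v_n(\mathbf a)$ solves (7) and has an invertible linearization.*

*Proof.* If $y$ satisfies the Neumann condition, the $W^{2,r}$ estimate with $r>d$ gives

$$\|y\|_{C^1}\le Ch^{-2}(\|Ly\|_\infty+\|y\|_\infty).$$

Also $\|y\|_\infty\le C\varepsilon\|y\|_{C^1}+C\varepsilon^{-d/2}\|y\|$ for small $\varepsilon$. Choosing $\varepsilon$ as a small multiple of $h^2$, we obtain $\|L^{-1}\|_{C(M)\to C(M)}\le Ch^{-K-d}$ on $\mathcal O_n$.

Set

$$r=-\frac{\sin(2\pi\phi_*)}{2\pi h|\nabla\phi_*|^2}\,\mathcal G_h.$$

Then $\|r\|_{C^2}\le Ch^N$, and $[V]+r$ satisfies the Neumann condition by (8). Let $\mathcal N(y)=g(x,[V]+y)-g(x,[V])-\mathcal Qy$. The function $v=[V]+r+y$ solves (7) if

$$y=L^{-1}\big(\mathcal N(r+y)-[\mathcal E_h]-Lr\big),$$

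where $Lr$ is understood as a differential expression.

The remainder $\mathcal N$ vanishes to second order, and $N=2(K+d)+1$. For a large fixed $C_1$ and small $h$, the right side therefore maps the ball $\|y\|_\infty\le C_1h^{K+d+1}$ into its interior, with Lipschitz constant $O(h)$. It is $C^1$ in $(y,\mathbf a)$, so its fixed point is $C^1$ in $\mathbf a$. The linearization at $v$ differs from $L$ by a potential of size $O(h^{K+d+1})$, which is smaller than $\Delta_n$. □

### 2.4. Properties of the Control-to-State Map

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, and let $Z_0\subset Z$ be an open ball. There are a map $S:Z_0\times\Omega\to C(\overline D)$ and a constant $C$ such that the following hold for every $z\in Z_0$.*

1. *$S(z):=S(z,\cdot)$ is measurable and solves (2) almost surely.*
2. *For all $t>0$,*
$$\mathbb P\big(\|S(z)\|_\infty>C\Lambda+t\big)\le Ct^{-q-1}. \tag{18}$$
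*In particular, $S$ is bounded from $Z_0$ into $L^q(\Omega;C(\overline D))$. The norm $\|S(z)\|_{H^1}$ has a finite moment of order $2q/(p+1)$.*
3. *If $z_j\in Z_0$ and $z_j\rightharpoonup z$, then $S(z_j)\to S(z)$ almost surely and in $L^q(\Omega;C(\overline D))$.*
4. *For almost every $\omega$, the map $S(\cdot,\omega)$ is continuously Fréchet differentiable near $z$, and the linearization of (2) at $S(z,\omega)$ is invertible.*

*The null sets may depend on $z$.*

*Proof.* Apply Section 2.3 to every pair in $\mathcal K$. By compactness, we obtain finitely many balls $\mathcal O^i$ that cover the points $(\kappa,a,0,\dots,0)$ with $(\kappa,a)\in\mathcal K$. Denote the associated objects by $\Delta_n^i$, $\mathcal O^i_n$, $v_n^i$, and take a common $n_0$. Assumption 2.2 provides, for each $i$, a diffuse $e_i$ to which Proposition 2.2 applies.

Let $i(\omega)$ be the first index whose ball contains $(\kappa(\omega),a(\omega),0,\dots,0)$. Let $n_1(\omega)$ be the least $n\ge n_0$ with $\lambda_n\ge C_2\Lambda(\omega)$. If $C_2$ is large enough, then

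$$\mathbf a^{[n]}(z,\omega)\in\mathcal O^{i(\omega)}\quad\text{for all }n\ge n_1(\omega)\text{ and }z\in Z_0.$$

Moreover $\lambda_{n_1}\le C\Lambda$. Neither $i$ nor $n_1$ depends on $z$.

Let $E_n(z)$ be the event that $\mathbf a^{[n]}(z,\cdot)\in\mathcal O^i\setminus\mathcal O^i_n$ for some $i$. Since $(\mathbf a+te)^{[n]}=\mathbf a^{[n]}+h_n^2te$, inequality (6) and Proposition 2.2 give

$$\mathbb P(E_n(z))\le Ch_n^{K-d-2}\le Cn^{-q-2}.$$

Let $n_2(z,\omega)\ge n_0$ be the least index from which on no $E_n(z)$ occurs. Summing, we get $\mathbb P(n_2>t)\le Ct^{-q-1}$, uniformly in $z$.

Now let $n=n(z,\omega)$ be the least $n\ge n_1$ with $\mathbf a^{[n]}\in\mathcal O_n^{i(\omega)}$, and define

$$S(z,\omega)=\lambda_n\,v_n^{i(\omega)}\big(\mathbf a^{[n]}(z,\omega)\big).$$

Set $S=0$ if there is no such $n$. The index is measurable and satisfies $n\le\max\{n_1,n_2\}<\infty$ almost surely. This proves assertion 1.

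Since $\lambda_n\le Cn$, we have

$$\|S(z)\|_\infty\le C\big(\Lambda+n_2(z,\cdot)\big), \tag{19}$$

which gives (18). Testing (2) with $u$ gives $\|u\|_{H^1}^2\le C(\Lambda+\|u\|_\infty)^{p+1}$. This proves assertion 2.

Fix $z$. By (6) and the last part of Proposition 2.2, almost surely $\Delta_n^{i}(\mathbf a^{[n]})\neq h_n^K$ for $i=i(\omega)$ and all $n\ge n_1$. For such $\omega$, the index $n(z,\omega)$ is determined by finitely many strict inequalities. It is therefore unchanged when $B(\omega)z$ is slightly perturbed in $C^k$. Proposition 2.3 now gives assertion 4.

Since $B(\omega)$ is compact, the same argument gives the almost sure convergence in assertion 3. The variables $n_2(z_j,\cdot)$ are bounded in $L^{q+1/2}$. By (19), the family $\|S(z_j)\|_\infty^q$ is uniformly integrable, and Vitali's theorem completes the proof. □

The moment condition cannot be weakened, whichever solution is selected.

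**Corollary 2.1.** *Let Assumptions 2.1(1), 2.1(2) and 2.2 hold. Suppose that the norms of $a_1,\dots,a_{p-1}$ and $B$ appearing in $\Lambda$ are essentially bounded. Let $b=\xi b_0$, where $\xi$ is a random variable and $b_0\in C^k(M)$ has nonzero integral. Then, for each $z$, (2) has a solution in $L^q(\Omega;C(\overline D))$ if and only if $\mathbb E[|\xi|^{q/p}]<\infty$.*

*Proof.* Sufficiency is Theorem 2.1. Integrating (2) over $D$ shows that every solution satisfies $|\xi|\le C(1+\|u\|_\infty^p)$, which gives necessity. □

## 3. Analysis of the Optimal Control Problem

A pair $(z,u)$ is *feasible* for (1) if $z\in Z_{\rm ad}$, the map $u:\Omega\to C(\overline D)$ is measurable and solves (2) almost surely, and $J(u)\in L^1(\Omega)$.

**Assumption 3.1** (Objective and Constraints).

1. $Z_{\rm ad}$ is nonempty, bounded, closed and convex, and $\wp:Z\to\mathbb R$ is convex and continuous.
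2. $J:C(\overline D)\to[0,\infty)$ is continuous, and $J(u)\le C(1+\|u\|_\infty^q)$.
3. $\mathcal R:L^1(\Omega)\to\mathbb R$ is lower semicontinuous and monotone.

The expectation and the average value-at-risk satisfy the last condition.

**Theorem 3.1.** *Let Assumptions 2.1, 2.2 and 3.1 hold. Take $S$ from Theorem 2.1 with $Z_0\supset Z_{\rm ad}$.*

1. *Every $z\in Z_{\rm ad}$ belongs to a feasible pair, and $\mathcal R[J(S(z))]+\wp(z)$ attains its minimum on $Z_{\rm ad}$.*
2. *If the sublevel sets of $J$ are bounded in $L^r(D)$ for some $r>pd/2$, then (1) has a minimizer among all feasible pairs.*

*Proof.* By Theorem 2.1 and Vitali's theorem, $z\mapsto J(S(z))$ maps weakly convergent sequences to convergent sequences in $L^1(\Omega)$. The direct method gives assertion 1.

For assertion 2, consider data with $\kappa>0$. Let $\Phi(\mathbf a)\in[0,\infty]$ be the infimum of $J$ over the solutions with data $\mathbf a$. By elliptic estimates, the set of pairs $(\mathbf a,u)$ with $u$ a solution is closed in $\{\kappa>0\}\times C(\overline D)$.

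Suppose that $\mathbf a_j\to\mathbf a$, and that $u_j$ are corresponding solutions with $J(u_j)$ bounded. Their nonlinear terms are bounded in $L^{r/p}$. Thus $u_j$ is bounded in $W^{2,r/p}$, which embeds compactly into $C(\overline D)$. It follows that $\Phi$ is lower semicontinuous and is attained wherever it is finite.

Set $X(z)=\Phi(\mathbf a(z,\cdot))$. This is measurable, and $0\le X(z)\le J(S(z))\in L^1(\Omega)$. The multifunction of minimizing solutions has a measurable graph and almost surely nonempty closed values. On a complete probability space, such a multifunction into a separable Banach space has a measurable selection [4, Thms. 8.1.3 and 8.1.4]. By monotonicity of $\mathcal R$, problem (1) is therefore equivalent to minimizing $\mathcal R[X(z)]+\wp(z)$ over $Z_{\rm ad}$.

Let $z_j\rightharpoonup z$ in $Z_{\rm ad}$. Compactness of $B(\omega)$ gives $X(z)\le\liminf X(z_j)$. Hence

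$$X_j:=\min\Big\{X(z),\ \inf_{i\ge j}X(z_i)\Big\}\to X(z)\quad\text{in }L^1(\Omega).$$

Consequently $\mathcal R[X(z)]\le\liminf\mathcal R[X_j]\le\liminf\mathcal R[X(z_j)]$, and the direct method applies. □

## 4. Examples

### 4.1. Admissible Coefficients

We call a ring $D=D_1\setminus\overline{D_0}$ *strictly star-shaped* if $0\in D_0$ and $x\cdot\nu>0$ on $\partial D_i$, where $\nu$ is the outer normal of $D_i$. The next result is of a known type; see Lewis [13] and Alessandrini–Sigalotti [1]. We include a proof of the form needed here.

**Proposition 4.1.** *Every pair of positive constants is admissible on a box or a strictly star-shaped ring. If $d=2$, every pair of positive functions in $C^\infty(M)$ is admissible on every box and every ring.*

*Proof.* For constants on a box, take $\phi=x_1/l_1$. In the other cases we replace $m$ in the factor $|\nabla\phi|^m$ by $s\in[0,m]$ and use continuation in $s$.

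Let $\phi$ be a smooth solution without critical points, and put $\mathbf t=\nabla\phi/|\nabla\phi|$. Then

$$(\mathrm{Id}+s\,\mathbf t\otimes\mathbf t):\nabla^2\phi+\nabla\log\mu\cdot\nabla\phi=0.$$

In each case $M$ carries a smooth function $r$ without critical points that equals $i$ on $\Gamma_i$. For large $\alpha$, the functions $(\exp(\pm\alpha r)-1)/(\exp(\pm\alpha)-1)$ are lower and upper barriers. Thus $C^{-1}\le|\nabla\phi|\le C$ on $\partial M$, uniformly in $s$. We extend these bounds to $M$.

On a star-shaped ring with constant $\mu$, label the inner boundary $\Gamma_0$. The functions $\partial_i\phi$ and $x\cdot\nabla\phi$ solve the linearized equation. The maximum principle gives $|\nabla\phi|\le C$ and $x\cdot\nabla\phi\ge C^{-1}$. For $s=0$, the same argument shows that the harmonic solution has no critical points.

If $d=2$, let $\ell=\log|\nabla\phi|$, and write locally $\mathbf t=(\cos\vartheta,\sin\vartheta)$. The equation and $\operatorname{curl}\nabla\phi=0$ give

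$$(\mathrm{Id}+s\,\mathbf t\otimes\mathbf t)\nabla\ell+(\mathbf t\cdot\nabla\log\mu)\,\mathbf t=(\nabla\vartheta)^\perp.$$

The left side is therefore divergence free. The weak maximum principle with a bounded divergence-form source [10, Thm. 8.16] gives $|\ell|\le C$. For $s=0$ the equation is linear, so interior critical points are isolated and have negative index [11]. The gradient is transverse to $\partial M$, and $M$ is a topological annulus. By the Poincaré–Hopf theorem there are no critical points.

In both cases the equation is uniformly elliptic along these solutions. The global Hölder estimate for gradients [10, Thm. 13.2] and Schauder estimates bound all their derivatives. The set of $s$ admitting a smooth solution without critical points is thus closed. It contains $0$, and it is open by the implicit function theorem. □

### 4.2. Random Inputs

Suppose that Assumptions 2.1(2) and 2.1(3) hold. The remaining assumptions hold in the following two models.

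*Scalar noise on a box.* Let $\kappa$ and $a$ be spatially constant, with values in a compact subset of $(0,\infty)$. Let $c=c_0+\xi$, where $\xi$ has a bounded density and is independent of the remaining inputs. All weights are positive constants, and these are diffuse. Independent log-uniform $\kappa$ and $c$, of the kind used in the experiments of [12], are of this form. The discontinuous source and the control operator used there do not meet our smoothness assumption.

*Random series.* Let $d=2$, and let $\kappa$ and $a$ be bounded away from zero and bounded in each $C^j(M)$, uniformly in $\omega$. Alternatively, let $d$ be arbitrary, let $D$ be a box or a strictly star-shaped ring, and take $\kappa$ and $a$ as in the first model. Let

$$c=c_0+\sum_i\xi_ie_i$$

converge almost surely in $C^k(M)$, with the $e_i$ spanning a dense subspace. Suppose that the $\xi_i$ are nondegenerate uniform or Gaussian variables, independent of each other and of the remaining inputs.

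Every nonzero finite combination of the $e_i$ is then diffuse. To see this, let $e=\sum_{i\le j}\alpha_ie_i$ with $|\alpha|=1$, and let $\varrho$ be the density of $(\xi_1,\dots,\xi_j)$. Conditioning on all other variables gives (6) with

$$C_e=\int_{\alpha^\perp}\sup_t\varrho(y+t\alpha)\,dy<\infty.$$

For a concrete instance of the first model, consider the Neumann problem

$$-\Delta u+\xi u+u^4-u^5=\sum_{i=1}^jz_if_i+b\quad\text{in }(0,1)^3.$$

Let $\xi$ be uniform on $[1,2]$, let the $f_i$ be Neumann eigenfunctions, and let $b$ be an independent Gaussian series of such eigenfunctions with rapidly decaying coefficients. For every $z\in\mathbb R^j$ and $q<\infty$, there is a solution in $L^q(\Omega;C(\overline D))$. Theorem 3.1(2) applies to the average value-at-risk of $J(u)=\|u-1\|_{L^8(D)}^8$.

### 4.3. The Remaining Polynomials

**Proposition 4.2.** *Let $\kappa>0$ and $a$ be measurable into $C^k(M)$, and let Assumption 2.1(2) hold. Suppose that $a\ge\alpha$ everywhere or $a\le-\alpha$ everywhere, for a constant $\alpha>0$. Fix $z\in Z$.*

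1. *If $p$ is odd and $a\le-\alpha$, then (2) has a measurable solution with $\|u\|_\infty\le C\Lambda$.*
2. *If $p\ge2$ is even and $b=\xi$ is a nondegenerate Gaussian variable independent of the other inputs, then (2) has no solution with positive probability.*

*Proof.* In the first case, $-C\Lambda$ and $C\Lambda$ are a subsolution and a supersolution for large $C$. Monotone iteration gives a solution between them. A measurable one is selected as in the proof of Theorem 3.1.

In the second case, integrating (2) bounds $\operatorname{sign}(a)\,\xi$ from above by a finite random variable that is independent of $\xi$. This bound fails with positive probability. □

Within our setting, the parity of the degree thus decides whether integrable states are guaranteed. For odd degree, the sign of the leading term does not affect their optimal integrability.

## 5. Conclusion and Outlook

For smooth data on boxes and admissible rings, randomness in the reaction coefficient can take the place of monotonicity. It gives solvability, measurability, optimal integrability and complete continuity for focusing polynomials of any odd degree, and with them the existence of risk-averse optimal controls.

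Several questions remain open. Our construction needs a phase without critical points, so it does not reach general domains. It does not cover rough data, or randomness confined to the source. The selected states oscillate rapidly, and we make no claim about their stability. In Theorem 3.1(2) they serve to show that the cheapest state has an integrable cost. Finally, our differentiability statement holds scenario by scenario. An optimality system in Bochner spaces would also require moment bounds for the adjoint state and an account of the changes of branch.
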